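# Certifying co-adaptation against a user who learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A co-adaptive system can be certified by showing that its loss lies below the minimal expected loss of a fixed decoder by a sufficient margin. Rabadi (2016) gave a margin of order $M_T\sqrt{T\log(1/\delta)}$, where $M_T$ measures the dependence among the user's intentions. That margin requires the user's total loss to be Lipschitz in the intentions, a property that learning can destroy. We ask what margin is valid for every learning user. For $m$-dependent intentions over $k$ symbols, with $m$ fixed, we prove that its exact worst-case order is $\min\{T,\sqrt{k^mT\log(1/\delta)}\}$. In particular, no sublinear margin is valid over a countable space, even when $M_T\le2$. The power of $k$ is caused by the closed loop. Without feedback from the previous output, the dependence on $k$ is only logarithmic.

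## 1 Introduction

Suppose a patient $\mathcal B$ steers a cursor through an adaptive decoder and does well. Would the patient have done as well with a fixed decoder? The session cannot be replayed, so we compare the observed loss with the least expected loss that the fixed decoder allows. We must then leave a margin for the luck the patient might have had.

Rabadi (2016) obtained such a margin from the concentration inequality of Kontorovich and Ramanan (2008). The inequality applies when changing one intention changes the total loss by a bounded amount. For a bounded loss, this is automatic if $\mathcal B$ chooses its encoders in advance. If $\mathcal B$ learns, one intention can affect every later encoder, and the Lipschitz constant can be of order $T$. We therefore ask: *how far below the optimal expected loss can luck carry a learning user?*

Earlier results do not settle this for dependent intentions. Backhoff et al. (2017) compare the values of stochastic programs through adapted transport inequalities. Their constant has order $\sqrt T$ for independent noise, but their bound for dependent noise is exponential in $T$. Park (2025) makes it polynomial, which still gives no sublinear margin here. Etesami et al. (2020) prove online concentration for product measures, and for processes whose future is resampled after each alteration. Sayedana et al. (2024) bound fluctuations in Markov decision processes through the span of a value function. Our examples show that mixing of the intentions does not control that span.

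We give matching upper and lower bounds for finitely dependent intentions. They involve the size of the alphabet, which plays no part in the classical inequality. We also prove a sublinear margin under uniform mixing, and a much smaller margin when the loop is open.

### 1.1 Formalization of the problem

Let $\mathcal Y$ be countable. Fix a class $\mathcal G$ of encoders $g:\mathcal Y\to\mathcal Z$, a decoder $\tilde h:\mathcal Z\to\mathcal Y$ and an initial output $\tilde y_0$. For encoders $g=(g_1,\dots,g_T)$ and intentions $y=(y_1,\dots,y_T)$, put
$$
\tilde y_t=\tilde h\circ g_t(\tilde y_{t-1}),\qquad \psi(g,y)=\sum_{t=1}^T L(\tilde y_t,y_t).
$$
The intentions form a random sequence $Y$. We write $Y_s^t=(Y_s,\dots,Y_t)$ and $Y^t=Y_1^t$. A *learner* chooses $g_t$ as a function of $Y^{t-1}$ and of a random seed independent of $Y$. Taking infima over learners, set
$$
V_T=\inf\mathbb E\,\psi,\qquad \varepsilon_t=\inf\mathbb E\,L(\tilde y_t,Y_t).
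$$
Rabadi's benchmark is the sum of the minimal expected losses. We take these expectations unconditionally, because conditional ones would depend on a run that is never performed. Since $V_T\ge\sum_t\varepsilon_t$, a margin valid for $V_T$ is also valid for that benchmark.

The *margin* $\Delta(\delta)$ is the least $x\ge0$ such that
$$
\Pr[\psi<V_T-x]\le\delta\quad\text{for every learner.}
$$
Declare co-adaptation the winner when its loss is below $V_T-\Delta(\delta)$. Whichever learner would have used the fixed decoder, a false declaration has probability at most $\delta$. No smaller $x$ has this property, as a co-adaptive system with constant loss strictly between $V_T-\Delta(\delta)$ and $V_T-x$ shows.

### 1.2 Assumptions

We make two standing assumptions.

1. The loss $L$ takes values in $[0,1]$.
2. The intentions lie in a set $\Sigma\subseteq\mathcal Y$ of at most $k$ symbols, where $2\le k<\infty$.

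By the first, $\psi(g,\cdot)$ is 1-Lipschitz in the Hamming metric $d_H$ for each fixed $g$. We will see that the second cannot be dropped. We assume nothing about $\mathcal G$, $\tilde h$ or the stability of the learner.

### 1.3 Preliminaries

Call a word *possible* if it has positive probability. For $i<j$, let $\bar\eta_{ij}$ be the largest total variation distance between the laws of $Y_j^T$ given two possible values of $Y^i$ that differ only in the last symbol. Put $M_T=\max_i(1+\sum_{j>i}\bar\eta_{ij})$.

**Theorem 1 (Kontorovich and Ramanan, 2008).** *If $F$ is 1-Lipschitz for $d_H$, then*
$$
\Pr\big[|F(Y)-\mathbb EF(Y)|>x\big]\le2\exp\big(-x^2/(2TM_T^2)\big).
$$

Let $\varphi_m$ be the largest total variation distance, over all $s$, between the laws of $Y_{s+m+1}^T$ given any two possible values of $Y^s$. The intentions are *$m$-dependent* when $\varphi_m=0$, and then $M_T\le m+1$. Revealing the past one symbol at a time gives
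$$
\varphi_m\le2\sum_{j>m}\sup_i\bar\eta_{i,i+j}. \tag{1}
$$

We need two more standard facts. First, there is an absolute constant $c_0>0$ such that, for all $J\ge1$ and $0<\delta\le1/5$,
$$
\Pr\Big[\mathrm{Bin}(J,\tfrac12)\le \tfrac J2-c_0\min\big\{J,\sqrt{J\log(1/\delta)}\big\}\Big]>\delta. \tag{2}
$$
Second, a stochastic matrix whose rows are pairwise within total variation $\eta$ contracts relative entropy by the factor $\eta$ (Cohen et al., 1993). Comparing each point mass with the input law and averaging gives the mutual information bound
$$
I(Y_i;Y_j^T\mid Y^{i-1})\le\bar\eta_{ij}\log k. \tag{3}
$$

## 2 Theoretical analysis of the margin

Let $\Delta^*(T,k,m,\delta)$ be the supremum of $\Delta(\delta)$ over all problems with $m$-dependent intentions on at most $k$ symbols. Our main theorem determines its order.

**Theorem 2.** *For each $m\ge1$ there is $c_m>0$ such that, for all $T\ge1$, $k\ge2$ and $0<\delta\le1/5$,*
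$$
c_m\min\Big\{T,\sqrt{k^mT\log\tfrac1\delta}\Big\}\le\Delta^*(T,k,m,\delta)\le\min\Big\{T,\;9\sqrt{(m+1)k^mT\lceil\log\tfrac1\delta\rceil}\Big\}.
$$
*The lower bound is attained by an optimal learner, in problems with $V_T=\sum_t\varepsilon_t$.*

Take $m=1$ and $k=T\ge2$. Then $M_T\le2$, yet the optimal learner falls below $\sum_t\varepsilon_t$ by a constant multiple of $T$ with probability greater than $1/5$. So the Lipschitz hypothesis in Rabadi's theorem must be imposed on the learner itself. Imposing it on the loss is not enough.

### 2.1 Proof of the upper bound

We use only that $\psi$ is bounded and is 1-Lipschitz in $y$ for each fixed $g$. By conditioning on its seed, we may assume that the learner under study is deterministic. Extend it arbitrarily to impossible words.

A *continuation* $\pi$ from time $t$ is a randomized rule that chooses each $g_j$, $j>t$, from $Y_{t+1}^{j-1}$. For any $g^t$ and any $y^t\in\Sigma^t$, define
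$$
U_t(g^t,y^t)=\inf_\pi\max_z\mathbb E\big[\psi(g^t\pi,\;y^tY_{t+1}^T)\mid Y^t=z\big].
$$
Here $z$ ranges over possible words, and juxtaposition denotes concatenation. We have $U_0=V_T$ and $U_T=\psi$, and $U_t$ is 1-Lipschitz in $y^t$.

Let $\pi$ be a continuation from $s$. Let $\tau\in[s,T]$ be a stopping time for its seed and the symbols $Y_{s+1},Y_{s+2},\dots$, and let $\pi^\tau$ denote its choices up to time $\tau$. Then
$$
U_s(g^s,y^s)\le\max_z\mathbb E\big[U_\tau(g^s\pi^\tau,\;y^sY_{s+1}^\tau)\mid Y^s=z\big]. \tag{4}
$$
To see this, follow $\pi$ until $\tau$, and then switch to a continuation that attains $U_\tau$ within $\epsilon$. Whatever the actual past, the conditional expected loss is then at most $U_\tau+\epsilon$.

Put $X(y^t)=U_t(g^t,y^t)$, where $g^t$ lists the learner's choices on $y^{t-1}$. For any symbols $\omega,\omega'$,
$$
|X(y^t\omega)-X(y^t\omega')|\le1,\qquad X(y^t\omega)\ge X(y^t)-1. \tag{5}
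$$
The first inequality holds because $g_{t+1}$ does not depend on the last symbol. The second follows from the first and from (4) applied for one step.

Write $X_t=X(Y^t)$. This process starts at $V_T$, ends at the learner's loss, and falls by at most 1 per step. In particular, $\Delta(\delta)\le T$.

For $a>0$ and $b\ge0$, let $E_s(a,b)$ be the set of words along which $X$ falls by $a$ after time $s$ before it rises by more than $b$. That is, for some $t>s$,
$$
X(y^t)\le X(y^s)-a\quad\text{and}\quad X(y^j)\le X(y^s)+b\ \text{ for all } s\le j\le t.
$$

**Lemma 3.** *For every intention process and every $m\ge1$,*
$$
\Pr[Y\in E_s(a,b)\mid Y^s]\le\varphi_m+\frac{k^m(m+b+1)}a.
$$

*Proof.* Fix a possible $y^s$, and put $x=X(y^s)$ and $E=E_s(a,b)$. Draw a word $\beta$ of length $\min\{m,T-s\}$ uniformly at random, and form
$$
Y'=y^s\,\beta\,Y_{s+m+1}^T.
$$
Let $\pi$ play the learner's responses to $Y'$. Stop at the first $t\ge s$ for which
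$$
t=T,\qquad\text{or}\quad X(Y'^t)\le x-a,\qquad\text{or}\quad\min_\omega X(Y'^t\omega)>x+b.
$$
Call this time $\tau$. Either $\tau=s$, or the third condition failed at $\tau-1$. In both cases (5) gives $X(Y'^\tau)\le x+b+1$. If $Y'\in E$, the third condition cannot hold before the second, so $X(Y'^\tau)\le x-a$.

The words $Y'^\tau$ and $y^sY_{s+1}^\tau$ differ in at most $m$ places. By (4) and the Lipschitz property of $U_\tau$, some possible $z$ satisfies
$$
x\le m+\mathbb E[X(Y'^\tau)\mid Y^s=z]\le m+x+b+1-a\Pr[Y'\in E\mid Y^s=z].
$$
Let $B$ be the event that some value of $\beta$ puts $Y'$ in $E$. The random $\beta$ finds such a value with probability at least $k^{-m}$, so
$$
\Pr[B\mid Y^s=z]\le k^m(m+b+1)/a.
$$
The event $B$ depends only on $Y_{s+m+1}^T$. Replacing $z$ by $y^s$ therefore raises its probability by at most $\varphi_m$. Finally, when $Y^s=y^s$, the event $Y\in E$ implies $B$. ∎

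A long descent of $X$ contains many last-passage times, and Lemma 3 makes each of them unlikely. Counting such times is a familiar device in the study of persistence probabilities (see Aurzada et al., 2018).

Assume $\varphi_m=0$, put $K=(m+1)k^m$, and fix an integer $a\ge1$. Let $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $X_t\le X_{\sigma_i}-2a$, or $\infty$ if there is none.

Suppose $\sigma_{i+1}<\infty$. For $j=0,\dots,a-1$, let $s_j$ be the last time in $[\sigma_i,\sigma_{i+1}]$ at which $X\ge X_{\sigma_i}-j$. Then $s_j<\sigma_{i+1}$, and (5) gives
$$
X_{\sigma_i}-j\le X_{s_j}<X_{\sigma_i}-j+1.
$$
So these $a$ times are distinct, and $Y\in E_{s_j}(a,0)$ for each of them. Markov's inequality and Lemma 3 now give, for every $x\ge0$ and on $\{\sigma_i<\infty\}$,
$$
\Pr[\sigma_{i+1}-\sigma_i\le x\mid Y^{\sigma_i}]\le Kx/a^2.
$$
Integrating against $\lambda e^{-\lambda x}dx$ yields
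$$
\mathbb E[e^{-\lambda(\sigma_{i+1}-\sigma_i)}\mid Y^{\sigma_i}]\le K/(\lambda a^2).
$$

Let $N$ be a positive integer, and take $\lambda=N/T$ and $a=\lceil e\sqrt{KT/N}\rceil$. Then
$$
\Pr[\sigma_N\le T]\le e^{\lambda T}\big(K/(\lambda a^2)\big)^N\le e^{-N}.
$$
Each completed descent has size less than $2a+1$. Hence $\sigma_N=\infty$ implies $X_T>V_T-(2a+1)N$. For $N\le T$,
$$
(2a+1)N\le2e\sqrt{KTN}+3N\le9\sqrt{KTN}.
$$
For $N>T$ we use $X_T\ge V_T-T$. In both cases,
$$
\Pr\big[\psi<V_T-9\sqrt{KTN}\big]\le e^{-N}. \tag{6}
$$
Taking $N=\lceil\log(1/\delta)\rceil$ proves the upper bound. ∎

### 2.2 Proof of the lower bound

The factor $k^m$ came from guessing $m$ symbols. We now build a process for which guessing is essentially the best available strategy. The process forgets its past after $m$ steps, but an online copy that starts in the wrong state needs order $k^m$ steps to rejoin it. Kumar and Ramesh (2001) showed in another setting that non-anticipating couplings can be much slower than mixing. Our check bits borrow the idea of authentication by hashing (Wegman and Carter, 1981).

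Fix $m$, and let $w$ be sufficiently large in terms of $m$. Put
$$
d=mw,\qquad\ell=\lfloor w/4\rfloor-1,\qquad\kappa=m(\ell+1)\le d/4,\qquad W_t=[t-d,\;t-\kappa-1].
$$
Intervals of times consist of integers. A *letter* is a pair $(u,\chi)\in\{0,1\}^w\times\{0,1\}$. Let $v$ denote the first $\ell$ bits of $u$, and call $\theta=(v,\chi)$ the letter's *tag*. Bits are added modulo 2.

Choose a Boolean function $f(v,\Theta)$, where $\Theta$ is a list of $d-\kappa$ tags, with the following property. Whenever $\Theta\ne\Theta'$, the sum $f(v,\Theta)+f(v,\Theta')$ takes each value for at least a fraction $p=\frac12-\frac1d$ of all $v$. By Hoeffding's inequality, a uniformly random $f$ fails with probability at most $2^{2wd+1}\exp(-2^{\ell+1}/d^2)<1$. So such an $f$ exists.

Let $C$ be a fair bit, and set $Y_t=(0,C)$ for $t\le0$. For $t\ge1$, let $Y_t=(u_t,\chi_t)$, where the $u_t$ are uniform and independent of each other and of $C$, and
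$$
\chi_t=\sum_{i=1}^wu_{t-mi}(i)+f(v_t,\theta_{W_t}). \tag{7}
$$

A *copier* produces a sequence $Y'$ that obeys (7) and has $Y'_t=(0,0)$ for $t\le0$. It chooses $Y'_t$ from $Y_0^t$ and a private seed. It *misses* at time $t$ if $Y_t$ violates (7) when the earlier letters are taken from $Y'$. A miss forces $\theta'_t\ne\theta_t$, because $v'_t=v_t$ would then give $\chi'_t\ne\chi_t$.

**Lemma 4.** *The process $(Y_t)_{t\ge0}$ is $m$-dependent. Given $C=1$, every copier misses with probability at least $1/4$ at each time $1\le t\le2^{d-5}$.*

*Proof.* Let $G=[s,s+m-1]$ with $s\ge1$. Fix $Y_0^{s-1}$ and $(u_t)_{t\ge s+m}$. We claim that the map from the $d$ bits of $(u_j)_{j\in G}$ to the $d$ bits $\chi_{s+m},\dots,\chi_{s+m+d-1}$ is injective.

In each of the corresponding equations (7), the sum contains exactly one bit from $G$, with $u_j(i)$ appearing at time $t=j+mi$. If $i\le\ell$, the window $W_t$ lies before $G$, so the equation determines $u_j(i)$. This recovers $v_j$ for every $j\in G$. Equation (7) at time $j$ then gives $\chi_j$. All relevant tags are now known, and the other equations determine the remaining bits.

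The map is therefore a bijection. So these $d$ check bits are uniform and independent of the quantities we fixed. Every later instance of (7) involves only letters from time $s+m$ onward. Thus the law of $(Y_t)_{t\ge s+m}$ does not depend on $Y_0^{s-1}$, which proves $m$-dependence.

Now condition on $C=1$, and put $n=2^{d-5}$. Call a time $t\ge1$ *exposed* if $\theta'_{W_t}\ne\theta_{W_t}$. This is determined before time $t$. The tags differ at all nonpositive times, so the window of an unexposed time contains only positive times.

At an exposed time, a miss has conditional probability at least $p$, by the choice of $f$. We can therefore construct independent Bernoulli$(p)$ variables $\xi_1,\dots,\xi_n$ such that an exposed time with $\xi_t=1$ is always a miss. To do so, thin the miss indicator to conditional probability exactly $p$ at exposed times, and toss a fresh coin at other times.

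We show that, with high enough probability, $\xi$ vanishes on the window of every unexposed time. Suppose that $j\le n$ is the first unexposed time for which it does not. Each $i\in W_j$ with $\xi_i=1$ is unexposed, since otherwise $\theta'_i\ne\theta_i$. By the minimality of $j$, the sequence $\xi$ vanishes on $W_i$.

Let $i$ be the first such time. Any later one, $i'$, satisfies $i\notin W_{i'}$ and $i'-i<d$, and hence $i'\le i+\kappa$. Consequently $\xi$ vanishes on
$$
(W_i\cup W_j)\setminus[i,i+\kappa].
$$
There are two cases.

- If $j-d\le i-\kappa$, this set contains the $d$ consecutive times $[i-d,i-1]$.
- Otherwise $W_i$ and $W_j$ are disjoint, and the set has at least $2d-3\kappa-1\ge5d/4-1$ elements.

Put $q=1-p$. A union bound over $i$ in the first case, and over $(i,j)$ in the second, shows that such a $j$ exists with probability at most $nq^d+nd\,q^{5d/4-1}$. If there is no such $j$, a given time $t$ can be unexposed only when $\xi$ vanishes on $W_t$. Since $q^d\le e^22^{-d}$,
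$$
\Pr[t\text{ is unexposed}]\le nq^d+nd\,q^{5d/4-1}+q^{d-\kappa}\le\frac{e^2}{32}+O(d\,2^{-d/4})\le\frac14
$$
for large $w$. A miss at $t$ thus has probability at least $3p/4\ge1/4$. ∎

We now turn this process into a learning problem. Any finite directed graph in which every vertex has an outgoing edge can serve as the closed loop. Include its vertices in $\mathcal Y=\mathcal Z$, let $\tilde h$ be the identity, and let $\mathcal G$ consist of the maps that send each vertex to an out-neighbor.

Fix $1\le n\le2^{d-5}$. A *round* has times $0,\dots,n$ and intentions $Y_0,\dots,Y_n$. At time 0 the output is a start vertex, with loss zero. The learner then sees $C$ and enters one of two branches.

- The *safe branch* is a path of $n$ vertices, each with loss $1/4$.
- The *copying branch* is a tree. Its vertices at time $t$ are the words $y'_1\cdots y'_{t-1}$ that obey (7) with coin 0, and each edge appends a letter. The loss is 1 for a miss and 0 otherwise.

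Both branches lead to the start of the next round. Run $J=\lfloor T/(n+1)\rfloor$ independent rounds, and fill any remaining time with constant intentions and zero loss. The whole intention sequence is $m$-dependent.

By Lemma 4, every learner has expected loss at least $1/8$ at each of the times $1,\dots,n$ of a round. Equality holds for the learner that copies the intentions when $C=0$ and takes the safe branch when $C=1$. This learner is therefore optimal, and $V_T=\sum_t\varepsilon_t=nJ/8$. Its loss is distributed as $\frac n4\mathrm{Bin}(J,\frac12)$, so (2) gives
$$
\Delta(\delta)\ge\frac{c_0n}4\min\big\{J,\sqrt{J\log(1/\delta)}\big\}. \tag{8}
$$

Take $w=\lfloor\log_2k\rfloor-1$ and $n=\min\{2^{d-5},T-1\}$. There are at most $k$ letters, and $2^d\ge(k/4)^m$. Since $nJ\ge T/4$, inequality (8) gives the stated bound.

This leaves the cases where $T=1$ or $k$ is bounded in terms of $m$. For these, use independent fair bits with $L(\tilde y,y)=y$, apply (2), and decrease $c_m$. Theorem 2 is proved. ∎

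### 2.3 Two consequences

Even for binary intentions, the margin can be exponential in $M_T$.

**Corollary 5.** *There is an absolute $c>0$ such that, for all sufficiently large $m$, all $T\ge m$ and all $0<\delta\le1/5$,*
$$
\Delta^*(T,2,m,\delta)\ge c\min\Big\{T/m,\ \sqrt{2^{m/4}\,T\log(1/\delta)/m}\Big\}.
$$
*In particular, binary intentions with $M_T=O(\log T)$ can require a margin of order $T/\log T$ below $V_T$.*

*Proof.* Use the 1-dependent rounds with $w=\lfloor m/4\rfloor-1$. Send each coin as one bit. Spell every other letter in binary, sending each bit twice. Any $m$ consecutive bits contain a whole letter, so the bit sequence is $m$-dependent.

In the copying branch, the learner spells a word obeying (7) with coin 0. It chooses each bit after seeing the first copy, and pays 1 if its choice differs from the second copy. A miss thus costs at least 1. The safe branch costs $1/4$ per letter. The same learner as before minimizes the total expected loss, so (8) holds. A round has length at most $mn$. Take $n=\min\{2^{w-5},\lfloor T/m\rfloor\}$ and $J=\lfloor T/(mn)\rfloor$. ∎

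The proofs also determine the cost of online concentration of measure for finitely dependent inputs. Call a map $Y\mapsto Y'$ *online* if $Y'_t$ depends only on $Y^t$.

**Corollary 6.** *Let $Y$ be $m$-dependent on $k$ symbols, and let $\Pr[Y\in A]>\delta$, where $0<\delta\le1/5$. Some online map satisfies $Y'\in A$ almost surely and*
$$
\mathbb E\,d_H(Y,Y')\le9\sqrt{(m+1)k^m(T+1)\lceil\log(1/\delta)\rceil}.
$$
*For some such $Y$ and $A$, every online map into $A$ has expected cost at least $c_m\min\{T,\sqrt{k^mT\log(1/\delta)}\}$.*

*Proof.* Add a dummy final step, and let the action at time $t+1$ be $y'_t$. Apply (6) to $\psi=d_H(y,y')+\Lambda\mathbf 1\{y'\notin A\}$. The identity map has loss zero with probability greater than $\delta$, so the optimal expected loss is at most the stated bound. There are finitely many deterministic online maps, so we may let $\Lambda\to\infty$.

For the converse, use the rounds above and put $x=c_0\min\{J,\sqrt{J\log(1/\delta)}\}$. Let $A$ consist of the possible words with at most $J/2-x$ coins equal to 1. A map into $A$ must change at least $x$ coins from 1 to 0 on average. By Lemma 4, each such round costs at least $n/4$ in conditional expectation. This gives the right side of (8). Independent bits again cover the remaining cases. ∎

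For comparison, Theorem 1 applied to $d_H(\cdot,A)$ shows that a map which sees all of $Y$ needs at most $(m+1)\sqrt{2T\log(2/\delta)}$ changes on average, for every $k$.

### 2.4 Beyond finite dependence

Over a finite alphabet, uniform mixing at any rate gives a sublinear margin. By (1), this covers all intentions for which $\bar\eta_{i,i+j}$ is bounded by a fixed summable sequence in $j$.

**Theorem 7.** *Suppose $\varphi_m\le1/256$, and let $\alpha=1-1/(11+m\log_2k)$. Then, for $0<\delta<1$,*
$$
\Delta(\delta)\le C_{k,m}\,T^\alpha\lceil\log(1/\delta)\rceil^{1-\alpha},
$$
*where $C_{k,m}$ depends only on $k$ and $m$.*

*Proof.* We use the process $X$ of Section 2.1. For a stopping time $\sigma$, let $\sigma[b]$ be the first $t$ with $\max_{\sigma\le s\le t}X_s-X_t\ge b$, or $\infty$ if there is none. Put $r=256k^m$ and $b_j=(m+2)(4r)^j$. We prove by induction on $j$ that, on $\{\sigma<\infty\}$,
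$$
\Pr\big[\sigma[b_j]-\sigma<(8r)^j\mid Y^\sigma\big]\le\tfrac12. \tag{9}
$$
The case $j=0$ is immediate. Assume (9) for $j$, and put $b=b_j$, $t_0=\sigma$ and $t_{i+1}=t_i[b]$. Hoeffding's inequality gives
$$
\Pr\big[t_n-\sigma<\tfrac n4(8r)^j\mid Y^\sigma\big]\le e^{-n/8}. \tag{10}
$$
Within each interval $[t_i,t_{i+1}]$, every fall of $X$ is smaller than $b+1$.

Suppose $t^*=\sigma[4rb]$ is finite and at most $t_n$. Let $s^*$ be a time at which $X$ attains its maximum $x$ on $[\sigma,t^*]$. For $0\le l<r$, let $s_l$ be the last time in $[s^*,t^*]$ with $X\ge x-2bl$. Let $t'_l$ be the first $t_i\ge s_l$. From $s_l$ to $t'_l$ we have
$$
X>X_{s_l}-b-1\ge x-2b(l+1)+1.
$$
Hence $t'_l<t^*$, and (5) gives $t'_l<s_{l+1}$ for $l<r-1$. So the times $t'_l$ are distinct. From $t'_l$ to $t^*$, the process stays at or below $X_{s_l}$ and falls by at least $2rb$. Thus $Y\in E_{t_i}(2rb,b+1)$ for at least $r$ indices $i<n$.

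By Lemma 3, each of these events has conditional probability at most $\varphi_m+k^m/r\le1/128$. For $n=32r$, Markov's inequality bounds the probability of our supposition by $1/4$. Together with (10), this proves (9) for $j+1$.

Finally, let $N=\lceil\log(1/\delta)\rceil$. We may assume $N\le T$. Apply (10) with $\sigma=0$, $n=8N$ and the least $j\ge0$ such that $2N(8r)^j>T$. With probability at least $1-\delta$ we have $t_n=\infty$, and then $X_T>V_T-8N(b_j+1)$. Since $(4r)^j=(8r)^{j\alpha}\le(4rT/N)^\alpha$, the theorem follows. ∎

### 2.5 Opening the loop

Call the loop *open* if the set $O=\{\tilde h\circ g(x):g\in\mathcal G\}$ of available outputs does not depend on the previous output $x$. The user may still learn, but no choice restricts a later one.

**Theorem 8.** *For an open loop and any intention process on $k$ symbols,*
$$
\Delta(\delta)\le\delta^{-1/2}\Big(2M_T\sqrt T+\sqrt{M_T\,T\log k\,\log T}\Big).
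$$

*Proof.* For $j\le t$, put $\rho_{j,t}=\inf_{x\in O}\mathbb E[L(x,Y_t)\mid Y_j^{t-1}]$. Let $S=\sum_t\rho_{1,t}$, so that $\mathbb ES=V_T$. Any learner's loss is at least $S$ plus a sum of martingale differences with total variance at most $T/4$. It therefore suffices to bound the variance of $S$.

Put $e_{j,t}=\rho_{1,t}-\rho_{j,t}$. We combine Pinsker's inequality with the chain rule, as Sharan et al. (2018) do for prediction from short windows, and then apply (3):
$$
2\sum_{j\le t}\mathbb Ee_{j,t}^2\le\sum_{j\le t}I(Y_t;Y^{j-1}\mid Y_j^{t-1})=\sum_{i<j}I(Y_i;Y_j^T\mid Y^{i-1})\le M_TT\log k. \tag{11}
$$

Let $D_s=\mathbb E[\,\cdot\mid Y^s]-\mathbb E[\,\cdot\mid Y^{s-1}]$. For $s<t$, let $I_{st}$ be the set of integers in $[(s+t)/2,t]$. Then $D_sS=A_s+B_s$, where
$$
A_s=\sum_{t>s}\frac1{|I_{st}|}\sum_{j\in I_{st}}D_s\rho_{j,t},\qquad B_s=\sum_{t>s}\frac1{|I_{st}|}\sum_{j\in I_{st}}D_se_{j,t}.
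$$
Both are martingale difference sequences.

Since $\rho_{j,t}\in[0,1]$ is a function of $Y_j^T$, we have $|D_s\rho_{j,t}|\le\bar\eta_{sj}\le\bar\eta_{s,\lceil(s+t)/2\rceil}$. Thus $|A_s|\le2(M_T-1)$.

Since $\sum_{t>s}1/|I_{st}|\le2\log T$, the Cauchy–Schwarz inequality gives
$$
B_s^2\le2\log T\sum_{j\le t}(D_se_{j,t})^2.
$$
Orthogonality of the $D_s$ and (11) now give $\sum_s\mathbb EB_s^2\le M_TT\log k\log T$. The standard deviation of $S$ is therefore at most $2(M_T-1)\sqrt T+\sqrt{M_TT\log k\log T}$. Adding $\sqrt T/2$ and applying Chebyshev's inequality completes the proof. ∎

Consider 1-dependent intentions on $T$ symbols, at a fixed confidence level $\delta\le1/5$. An open loop needs a margin of only $O(\sqrt T\log T)$, whereas a closed loop can need a margin of order $T$.

## 3 Conclusion

We determined the margin needed to certify co-adaptation against an arbitrary learning user with $m$-dependent intentions. For fixed $m$, its worst-case order is $\min\{T,\sqrt{k^mT\log(1/\delta)}\}$. Mixing alone therefore gives no sublinear margin over a countable space. A bound on the alphabet restores one, and opening the loop makes the dependence on the alphabet logarithmic.

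Our bounds do not match when $m$ grows. For binary intentions, the coefficient of $\sqrt{T\log(1/\delta)}$ lies between $2^{m/8}$ and $2^{m/2}$, up to polynomial factors in $m$. We also do not know whether the exponent in Theorem 7 can be lowered to $1/2$.

## References

- F. Aurzada, N. Guillotin-Plantard and F. Pène. Persistence probabilities for stationary increment processes. *Stochastic Processes and their Applications*, 2018.
- J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 2017.
- J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications*, 1993.
- O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
- L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 2008.
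- V. S. A. Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms*, 2001.
- J. Park. On a $T_1$ transport inequality for the adapted Wasserstein distance. arXiv:2507.19215, 2025.
- M. Rabadi. Co-adaptive learning over a countable space. arXiv:1611.09816, 2016.
- B. Sayedana, P. E. Caines and A. Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 1981.
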